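# Tight Limits on the Equivalence of Strategy Update Rules for Weak-Selection Information Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—Using a pair approximation, Jiang, Chen and Liu concluded that birth-death, death-birth and imitation updating give equivalent information diffusion dynamics over uniform degree networks of large degree. We determine how far this conclusion extends to the stochastic process itself. Let $k$ be the degree and $\alpha$ the selection intensity. Put $w=\alpha k/(1-\alpha)$, assume that $\eta=w+1/k$ is small, and measure time $\tau$ in units of $1/w$ slots. On every $k$-regular network, the expected diffusion curves differ by $O(\eta e^{C\tau})$. The order $\eta$ is attained for every non-constant symmetric payoff matrix. For every coordination game, we construct networks and seeds for which, after time $O(\log(1/\eta))$, almost everyone forwards under birth-death updating and almost no one does under the other two rules. The worst-case lifetime of the equivalence in these games is therefore $\Theta(\log(1/\eta))$. Finally, if a coordination game favors forwarding and $wk$ is small, any rule can be set against any other. Information from a small group reaches almost everyone under the first rule and almost no one under the second, even after a positive fraction of the initial strategies is changed. The constructed networks depend on the parameters, and these outcomes last for any prescribed time once the network is large enough.

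## I. Introduction

Users of a social network often decide whether to forward a message by looking at their friends. A model of this behavior must specify who takes the initiative. A successful user may push a decision to a friend, as in birth-death (BD) updating. Alternatively, a user may reconsider and consult the friends, as in death-birth (DB) and imitation (IM) updating. An advertiser who seeds a small group rarely knows which description is right, so it matters whether the forecast depends on the choice.

Jiang, Chen and Liu [1] gave a reassuring answer for symmetric payoff matrices and weak selection. Their Theorem 3 states that the three rules are equivalent over uniform degree networks of sufficiently large degree. Their three equations even agree at every degree up to a constant factor, so they have the same orbits and stable states. This suggests that the rule only sets the clock.

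Earlier work on update rules falls into two categories. The first computes selection conditions and approximate dynamics. Ohtsuki and Nowak [2] derived the pair approximation used in [1]. BD and DB updating are known to differ for the prisoner's dilemma [3], [4] and on irregular graphs such as stars [5]. These examples use an asymmetric payoff matrix or unequal degrees. For a symmetric matrix, the first-order fixation criterion of [6], [7] is the same for every positive structure coefficient.

The second category proves limit theorems. Cox, Durrett and Perkins [8] and Cox and Durrett [9] treat lattices and tori. Chen [10] derives a replicator equation for DB updating under mixing hypotheses. These are the closest rigorous results that we know. They do not bound the difference between rules over all networks of a given degree.

In this paper, we prove such a bound and construct networks showing that its order, and for coordination games its logarithmic time range, cannot be improved. The constructions rest on one observation: the constant factors of [1] multiply selection inside a community, but not the exchange between communities. They can therefore decide whether information passes a bottleneck.

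Blocking by cohesive groups is familiar from Morris [11], and propagation failure in coupled bistable equations from Keener [12]. We also use standard influence estimates [13], perturbed test functions [14], and a subsolution of Aronson–Weinberger type [15].

Section II formulates the model. Section III gives the upper bound, Section IV gives the constructions, and Section V concludes. The proofs are in the appendices.

## II. Diffusion Dynamics under Three Update Rules

### A. Graphical Evolutionary Game Formulation

The network is a simple $k$-regular graph on $N$ users, with $k\ge3$. Let $P$ be its adjacency matrix divided by $k$, and let $\Delta=P-I$. Functions on the users are multiplied pointwise. We write $\langle g\rangle$ for the average of $g$, and put $\langle g,h\rangle=\langle gh\rangle$ and $\|g\|^2=\langle g^2\rangle$.

Set $\xi_v=1$ if user $v$ forwards the information, and $\xi_v=0$ otherwise. The users who forward initially are the *seeds*. As in [1], both ends of an edge receive $u_{ff}$, $u_{fn}$ or $u_{nn}$, according to whether two, one or none of them forward. These payoffs lie in $(0,1)$. Define

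$$a=u_{ff}-2u_{fn}+u_{nn},\qquad b=u_{fn}-u_{nn},$$

$$U(x,x')=u_{nn}+b(x+x')+axx',\qquad m(x)=U(x,x),\qquad f(x)=x(1-x)(ax+b).$$

With $y=P\xi$, user $v$ has average payoff $\pi_v=U(\xi_v,y_v)$. The fitness $1-\alpha+\alpha k\pi_v$ is proportional to $1+w\pi_v$, where

$$w=\frac{\alpha k}{1-\alpha}>0,\qquad\text{and we put}\qquad \eta=w+\frac1k.$$

A *coordination game* has $u_{ff},u_{nn}>u_{fn}$. In that case $a>0$, and with $x^*=-b/a\in(0,1)$,

$$f(x)=ax(1-x)(x-x^*),\qquad m(x)=m(x^*)+a(x-x^*)^2.$$

### B. Strategy Update Rules

- **BD:** A user chosen in proportion to fitness passes its strategy to a uniformly chosen neighbor.
- **DB:** A uniformly chosen user copies a neighbor chosen in proportion to fitness.
- **IM:** As in DB, but the user is also among the candidates.

Updates occur at Poisson rate $N$ per time slot. For IM we use rate $N(k+1)/k$, so that the three processes coincide without selection. User $v$ then copies $u$ at rate $P_{vu}(1+w\pi_u)/(1+w\kappa_v)$, where

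$$\kappa^{\rm BD}=\langle\pi\rangle,\qquad \kappa^{\rm DB}=P\pi,\qquad \kappa^{\rm IM}=\frac{kP\pi+\pi}{k+1}. \tag{1}$$

Let $\partial_v\Phi$ be the value of $\Phi$ at $\xi_v=1$ minus its value at $\xi_v=0$. The generator is $L\Phi=\sum_v(L\xi_v)\partial_v\Phi$, where

$$L\xi=\frac{\Delta\xi+w[P(\pi\xi)-\xi P\pi]}{1+w\kappa}=:\Delta\xi+w\beta,\qquad |\beta_v|\le1. \tag{2}$$

Write $x_R(\tau)$ for the proportion of forwarding users under rule $R$ after $t=\tau/w$ slots. For given $k$, $w$ and payoffs, the *worst-case gap* is

$$\Gamma(\tau)=\sup\big|\mathbb E\,x_R(\tau')-\mathbb E\,x_{R'}(\tau')\big|.$$

The supremum is over pairs of rules, $k$-regular networks, common seed sets and times $\tau'\le\tau$.

Constants $c,C$ and those in $O(\cdot)$ never depend on $N$, $k$, $w$ or time. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed.

## III. Equivalence over Arbitrary Uniform Degree Networks

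We first show that the conclusion of [1] holds for a limited time on every uniform degree network.

***Theorem 1:*** There is an absolute constant $C$ with the following property. Let $w\le1$, and let $h\in C^2[0,1]$ satisfy $|h'|,|h''|\le1$. For every $k$-regular network, seed set and $\tau\ge0$,

$$|\mathbb E\,h(x_{\rm BD}(\tau))-\mathbb E\,h(x_{\rm DB}(\tau))|\le C\eta\, e^{C\tau},$$

$$|\mathbb E\,h(x_{\rm IM}(\tau))-\mathbb E\,h(x_{\rm DB}(\tau))|\le Ck^{-1}e^{C\tau}.$$

*Proof:* Given in Appendix A.

**Remarks:** No assumption on size, clustering or mixing is needed. The BD and DB rates differ by order $w$ and act for order $1/w$ slots, so a direct comparison gives only a constant bound. The proof shows that the leading difference cancels over time.

## IV. Diffusion Dynamics over Community Networks

### A. General Case

Fix positive weights $\nu_1,\dots,\nu_r$ with sum one, and couplings $\mu_{ij}\ge0$ for $i\ne j$. Assume that $\nu_i\mu_{ij}=\nu_j\mu_{ji}$, that $\sum_j\mu_{ij}\le\bar\mu$, and that the positive couplings connect all indices. Take $\eta$ small and $N$ large and even.

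Divide the users into communities $V_i$ of even sizes $\nu_iN+O(1)$. On each, place a $k$-regular graph whose nontrivial adjacency eigenvalues have modulus at most $3\sqrt k$. Such graphs exist by Friedman's theorem [16]: for fixed $k\ge3$ and $\epsilon>0$, a random $k$-regular graph meets the bound $2\sqrt{k-1}+\epsilon$ with probability tending to one.

For each $i<j$, perform $\lfloor kw\nu_i\mu_{ij}N/2\rfloor$ *swaps*. A swap replaces an edge $uv$ inside $V_i$ and an edge $u'v'$ inside $V_j$ by the cross edges $uu'$ and $vv'$. We allow each user at most $\ell=\lceil16\bar\mu wk\rceil$ cross edges.

The swaps can be chosen greedily. At most $\nu_iN/16$ users of $V_i$ reach the limit, so a positive fraction of its edges stays available. Given the first edge, the number of choices of the second that create a double edge is bounded independently of $N$. The result is simple and $k$-regular. It is connected, because each community keeps a Laplacian gap of at least $k-3\sqrt k-2\ell>0$.

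Let $X_i$ be the proportion of forwarding users in $V_i$, and define

$$(\Lambda X)_i=\sum_j\mu_{ij}(X_j-X_i),\qquad F_i(X)=f(X_i)+(\Lambda X)_i,$$

$$(c_{\rm BD},c_{\rm DB},c_{\rm IM})=(0,1,2),\qquad m_i^{\rm BD}=\sum_j\nu_jm(X_j),\qquad m_i^{\rm DB}=m_i^{\rm IM}=m(X_i).$$

***Theorem 2:*** Let $\eta$ be sufficiently small, with constants depending on the weights and $\bar\mu$. There is a polynomial vector field $G$, of bounded degree and with coefficients $O(\eta)$, which depends on the network but not on the rule, such that the following holds. Put

$$F_i^R=(1-wm_i^R)F_i+\frac{c_R}{k}f(X_i)+G_i. \tag{3}$$

For every $T$, with probability $1-o(1)$ uniformly in the seeds, there is a Lipschitz path $Y$ on $[0,T]$ with

$$\dot Y=F^R(Y)+O(\eta^{3/2}),\qquad X(\tau/w)=Y(\tau)+O(\eta). \tag{4}$$

Moreover:

1. If users of $V_i$ are seeded independently with probability $s_i$, we may take $Y(0)=s$ and replace the last error in (4) by $O(\eta^{3/2})$.
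2. If $\ell=1$, then $G_i=[g(X_i)-2(\Lambda X)_i]/k+O(w+\eta^{3/2})$ on bounded sets, where $g(x)=x(1-x)(a-b-3ax)$.

*Proof:* Given in Appendix B.

**Remarks:** With our clocks, the prefactors in [1] are in the ratio $1:\frac{k+1}k:\frac{k+3}{k+1}$. This agrees with $1+c_R/k$ to first order. In (3), however, the factor multiplies $f$ and not $\Lambda$. The terms $m_i^R$ give a second difference: under BD all communities share one clock, whereas under DB and IM each has its own.

### B. Two Special Cases

Two communities suffice to show that Theorem 1 is tight.

***Theorem 3:*** Fix the payoffs and $\delta>0$. There are $c,C,\eta_0>0$ such that the following hold whenever $\eta\le\eta_0$.

(a) If the three payoffs are not all equal, then $\Gamma(1)\ge c\eta$.

(b) For a coordination game and any $T$, there are a connected $k$-regular network and a seed set such that each of

$$x_{\rm BD}(\tau)\ge1-\delta,\qquad x_{\rm DB}(\tau)\le\delta,\qquad x_{\rm IM}(\tau)\le\delta$$

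holds throughout $C\log(1/\eta)\le\tau\le T$ with probability at least $1-\delta$.

*Proof:* Given in Appendix C.

**Remarks:** For non-constant payoffs and small $\eta$, Theorems 1 and 3 give

$$\Gamma(1)=\Theta(\alpha k+1/k).$$

Within this range, raising the degree at fixed $\alpha$ improves the order of the gap only until $k$ is of order $\alpha^{-1/2}$. For coordination games, the theorems also give

$$\inf\{\tau:\Gamma(\tau)\ge1/2\}=\Theta(\log(1/\eta)).$$

The seeds in Theorem 3(b) lie close to a tipping point. The next construction needs no such precision, and it also separates DB from IM.

***Theorem 4:*** Let $u_{ff}>u_{nn}>u_{fn}$, let $\delta>0$, and let $(R,R')$ be any ordered pair of distinct rules. There are $c,k_0>0$, and for each $k\ge k_0$ a time $T_0$, with the following property. For every $w\le c/k$ and $T\ge T_0$, there are a connected $k$-regular network and a set $S$ of at most $\delta N$ users such that, from every seed set differing from $S$ in at most $cN$ users, each of

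$$x_R(\tau)\ge1-\delta\ \text{ on }[T_0,T],\qquad x_{R'}(\tau)\le\delta\ \text{ on }[0,T]$$

holds with probability at least $1-\delta$.

*Proof:* Given in Appendix D.

**Remarks:** This is the regime of [1]: symmetric payoffs, arbitrarily large uniform degree, and arbitrarily weak selection. The tolerance $c$ does not shrink with $k$ or $w$. Since $T$ is arbitrary, no fixed rescaling of the clocks reconciles the outcomes. The numbers of cross edges are tuned to $k$, $w$ and the payoffs, so the theorem concerns worst-case networks.

## V. Conclusion

For small $\eta$ and non-constant payoffs, the three rules agree over uniform degree networks with worst-case error $\Theta(\alpha k+1/k)$ at selection time one. For coordination games, the agreement lasts for a logarithmic time in the worst case, after which the outcomes can be opposite.

Two questions remain. We have not determined the lifetime of the equivalence for other games, including the four simulated in [1]. Also, we choose $N$ after $T$, and we make no claim about which consensus the finite process eventually reaches.

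## Appendix A: Proof of Theorem 1

### A. Influence of Individual Users

Let $\Phi_t(\xi)$ be the expectation of $h(\langle\xi(t)\rangle)$ under DB, started from $\xi$. For this rule,

$$\beta=\frac{P(\pi\xi)-yP\pi}{1+wP\pi}.$$

Each of $y_u$, $(P\pi)_u$ and $P(\pi\xi)_u$ averages a bounded function of the strategies at the first two steps of a random walk from $u$. Therefore

$$\|\partial_v\beta_u\|_\infty+\sum_{v'}\|\partial_{v'}\partial_v\beta_u\|_\infty\le C(P+P^2)_{uv}. \tag{5}$$

Let a superscript $v$ denote evaluation with $\xi_v$ flipped, so that $\partial_v(AB)=A\,\partial_vB+(\partial_vA)B^v$. Taking differences in $\dot\Phi=L^{\rm DB}\Phi$ gives

$$\partial_v\dot\Phi=(L^{\rm DB}-1)\partial_v\Phi+\sum_u(P_{uv}+w\partial_v\beta_u)(\partial_u\Phi)^v, \tag{6}$$

and, for $v'\ne v$,

$$\begin{aligned}\partial_{v'}\partial_v\dot\Phi={}&(L^{\rm DB}-2)\partial_{v'}\partial_v\Phi+\sum_u(P_{uv}+w\partial_v\beta_u)(\partial_{v'}\partial_u\Phi)^v\\&+\sum_u(P_{uv'}+w\partial_{v'}\beta_u)(\partial_v\partial_u\Phi)^{v'}+w\sum_u(\partial_{v'}\partial_v\beta_u)(\partial_u\Phi)^{vv'}.\end{aligned}$$

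Put $M_1=\max_v\|\partial_v\Phi\|_\infty$ and $M_2=\max_v\sum_{v'}\|\partial_{v'}\partial_v\Phi\|_\infty$. Both start at most $1/N$. The Markov semigroup contracts the supremum norm, so (5) yields

$$M_1(t)\le \frac{e^{-t}}N+\int_0^te^{-(t-s)}(1+Cw)M_1\,ds,$$

$$M_2(t)\le \frac{e^{-2t}}N+\int_0^te^{-2(t-s)}[(2+Cw)M_2+CwM_1]\,ds.$$

By Gronwall's inequality, $M_1+M_2\le M/N$ up to time $t=\tau/w$, where $M=2e^{C\tau}$.

Dynkin's formula gives

$$\mathbb E\,h(x_R(\tau))-\mathbb E\,h(x_{\rm DB}(\tau))=\mathbb E^R\!\int_0^t(L^R-L^{\rm DB})\Phi_{t-s}\,ds. \tag{7}$$

For IM, (1) and (2) bound the integrand by $CMw/k$. This proves the second inequality of the theorem.

### B. Two Energy Estimates

From now on, run the BD process. Let $\mathcal A=\partial/\partial s+L^{\rm BD}$ and $q_v=N\partial_v\Phi_{t-s}/M$. Then $|q_v|+\sum_u|\partial_uq_v|\le1$, and $q_v$ does not depend on $\xi_v$.

In the equation for $q$ obtained from (6), removing the superscript from the $P_{uv}$ terms costs $O(1/k)$. Dropping the $\beta$ terms and changing the generator cost $O(w)$. Hence, pointwise,

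$$\mathcal Aq=-\Delta q+O(\eta). \tag{8}$$

Let $\mathcal E(g)=-\langle g,\Delta g\rangle=\frac1{2N}\sum_{u,v}P_{vu}(g_u-g_v)^2$. Convexity of $\mathcal E$ and (8) give

$$\mathcal A\mathcal E(q)\ge-2\langle\Delta q,\mathcal Aq\rangle\ge\|\Delta q\|^2-C\eta^2.$$

At $s=t$, the function $q$ is constant across users up to $O(1/N)$, so $\mathcal E(q)=O(\eta^2)$. It follows that $\mathbb E\int_0^t\|\Delta q\|^2ds\le C\eta^2(1+t)$.

Also $L\|y\|^2=-2\mathcal E(y)+O(\eta)$, because $\sum_vP_{vz}^2=1/k$. These two estimates and the Cauchy–Schwarz inequality give

$$\mathbb E\int_0^t\mathcal D\,ds\le C(1+\eta t),\qquad \mathcal D:=\eta+\mathcal E(y)+\|\Delta q\|. \tag{9}$$

We will also use $\|\Delta y\|^2\le2\mathcal E(y)$ and $\mathcal E(q)\le\|\Delta q\|$.

### C. Cancellation

Call $Z$ *negligible* if $|\mathbb E\int_0^tZ\,ds|\le C(1+\eta t)$. Terms of size $O(\mathcal D)$ are negligible, and so is $\mathcal AW$ for bounded $W$.

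Put $d=\xi-y$. The integrand of (7) for BD is

$$-Mw\langle q\,(P\pi-\langle\pi\rangle)\,d\rangle+O(Mw^2).$$

It suffices to show that the average here is negligible, since (7) is then $O(M(w+\eta\tau))$. The part containing $\langle\pi\rangle$ is $O(\mathcal D)$, because $\langle q,d\rangle=-\langle\Delta q,\xi\rangle$.

For a fixed polynomial $\psi$ and $j\in\{0,1\}$, define

$$Z_j^\psi=\frac1N\sum_{v,u}P_{vu}\,q_v\psi(y_v)\,d_v(d_u)^j\,(y_u-y_v).$$

Let $W$ be the same sum with last factor $\tilde y_u-\tilde y_v$, where $\tilde y=((j+2)I-P)^{-1}y$. Then $\mathcal E(\tilde y)\le\mathcal E(y)$, and up to errors $O(w)$,

$$Ly=\Delta y,\qquad Ld=-d-\Delta y,\qquad L\tilde y=(j+1)\tilde y-y.$$

On $W$, the operator $\mathcal A$ obeys the ordinary product rule up to $O(1/k)$. To see this, note that the changes of any one factor, summed over all flips, are $O(1)$. A flip changes each value of $y$ or $\tilde y$ by at most $1/k$. The only flip that can change two factors by more than $O(1/k)$ is at $u$, and it contributes $O(\sum_uP_{vu}|\partial_uq_v|)=O(1/k)$.

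In the product rule, the terms $\pm(j+1)W$ cancel. Each term containing $\Delta y$ also contains $\tilde y_u-\tilde y_v$, so it is $O(\mathcal E(y))$. With (8), we obtain $\mathcal AW=-Z_j^\psi+O(\mathcal D)$. Thus $Z_j^\psi$ is negligible.

For $W'=\langle q\,m(y)\,d\rangle$, the same product rule gives

$$\mathcal AW'=-W'-\langle q\,m(y),\Delta y\rangle+Z_0^{m'}+O(\mathcal D).$$

The inner product has modulus at most $[\mathcal E(q\,m(y))\,\mathcal E(y)]^{1/2}=O(\mathcal D)$. Hence $W'$ is negligible. Finally,

$$(P\pi)_v=m(y_v)+\sum_uP_{vu}\,[b+ay_v+ad_u+a(y_u-y_v)]\,(y_u-y_v).$$

Therefore $\langle q(P\pi)d\rangle=W'+Z_0^{b+ax}+Z_1^{a}+O(\mathcal D)$ is negligible. ∎

## Appendix B: Proof of Theorem 2

Write $P=P_0+E$, where $P_0$ is the matrix before the swaps. The matrix $E$ is symmetric, with zero diagonal and zero row sums. Its absolute row sums are $O(\eta)$, and their average is $O(w)$.

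Let $\langle\cdot\rangle_i$ be the average over $V_i$, and let $Q$ subtract the community averages. Regard $X$ also as a function on the users. Then $\langle EX\rangle_i=w(\Lambda X)_i+o(1)$, and the same holds for every bounded function that is constant on communities. Put

$$\zeta=Q\xi,\qquad\theta=P_0\zeta,\qquad\sigma=X(1-X),\qquad B=b+aX.$$

We have $\|\theta\|\le3/\sqrt k$ and $\|P_0\theta\|\le9/k$. Moreover,

$$\zeta^2=\sigma+(1-2X)\zeta,\qquad \pi=m(X)+B\zeta+(B+a\zeta)(\theta+E\xi). \tag{10}$$

### A. Local Dynamics

Let $\rho=\eta^{3/2}+\sqrt\eta\,e^{-t}$. We claim that, with probability $1-o(1)$, each statistic below is $O(\rho)$ for all $t\le T/w$. In the first row, $h$ ranges over a fixed number of deterministic functions with $\|h\|=O(\eta)$.

| Statistic | Its drift, up to $O(\eta^{3/2})$ |
|---|---|
| $Z_1=\langle h,\zeta\rangle$ | $-Z_1$ |
| $Z_2=\langle\zeta E(1_{V_j}\zeta)\rangle_i$ | $-2Z_2$ |
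| $Z_3=\langle\theta^2\rangle_i-\sigma_i/k$ | $-2Z_3$ |
| $Z_4=\langle\zeta\theta\rangle_i-\sigma_i/k$ | $-2Z_4+2Z_3$ |
| $Z_5=\langle\theta^3\rangle_i$ | $-3Z_5$ |
| $Z_6=\langle\zeta\theta^2\rangle_i$ | $-3Z_6+Z_5$ |

To check the drifts, note that $L\xi$ and $L\zeta$ both equal $\theta-\zeta+O(\eta)$ pointwise. Also $\|L\theta+\theta\|=O(\eta)$ and $LX=O(\eta)$. These give the terms that are linear in the jumps.

For the higher-order terms, let $\lambda_v=|L\xi_v|$ be the flip rate of $v$.

- They are $o(1)$ for $Z_2$ and $Z_4$, since $E$ and $P_0$ have zero diagonal.
- For $Z_3$ they equal $\langle\lambda\rangle_i/k+o(1)=2\sigma_i/k+O(\eta^{3/2})$, since $\langle|\zeta|\rangle_i=2\sigma_i$.
- For $Z_5$ they are $O(\|\theta\|/k+k^{-2})$.
- For $Z_6$ they equal $\langle\lambda\theta\rangle_i/k+o(1)$.

For each statistic, and for $X$, the squared jumps sum over users to $O(1/N)$. By Doob's inequality, the associated martingales are uniformly $o(1)$ on $[0,T/w]$ in probability. Each statistic starts at $O(\sqrt\eta)$. Variation of constants, applied down the table, proves the claim.

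### B. Selection Terms

Multiply (2) by $1+w\kappa$ and average over $V_i$. This gives the exact identity

$$(1+w\langle\kappa\rangle_i)LX_i=\langle E\xi\rangle_i+w\langle P(\pi\xi)-\xi P\pi\rangle_i-w\langle(Q\kappa)L\xi\rangle_i. \tag{11}$$

The middle average equals $\langle\pi(\zeta-\theta)\rangle_i+\langle E(\pi\xi)-\xi E\pi\rangle_i$. By (10), its terms without $E$ sum to

$$B_i(\sigma_i-\langle\theta^2\rangle_i)+a(1-2X_i)\langle\zeta\theta\rangle_i-a\langle\zeta\theta^2\rangle_i=f(X_i)+\frac{g(X_i)}k+O(\rho).$$

To treat the terms with $E$, call a function *simple* if it has the form $p_0+p_1\zeta$, where on each community $p_0$ and $p_1$ are fixed polynomials in $X$. Products of simple functions are simple by (10). For simple $p$ and $p'$, the bounds on $Z_1$ and $Z_2$ give

$$\langle pEp'\rangle_i=w(p_0)_i(\Lambda p_0')_i+O(\rho). \tag{12}$$

The function $\pi$ is within $O(\sqrt\eta)$ in norm of the simple function $m(X)+B\zeta$. In terms containing $E$, we may make this replacement and drop $\theta$ at a cost of $O(\eta^{3/2})$. These terms therefore sum to $wH_i(X)+O(\rho)$, where $H_i$ is a fixed polynomial that does not depend on the rule.

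For the last term of (11), we claim that

$$-\langle(Q\kappa)L\xi\rangle_i=\frac{c_R}kf(X_i)+O(\rho). \tag{13}$$

For BD, $Q\kappa=0$. For the other rules, $\|Q\kappa\|=O(\sqrt\eta)$, so the left side is $\langle\kappa(\zeta-\theta)\rangle_i+O(\eta^{3/2})$. For DB, the contribution of $E\pi$ is $O(\rho)$ by (12), and that of $P_0\pi$ is

$$\langle\pi(\theta-P_0\theta)\rangle_i=B_i\langle\zeta\theta\rangle_i+a\langle\zeta\theta^2\rangle_i+O(\eta^{3/2})=\frac{f(X_i)}k+O(\rho).$$

IM adds $\langle(\pi-P\pi)(\zeta-\theta)\rangle_i/(k+1)=f(X_i)/k+O(\eta^{3/2})$. This proves (13).

We also have $\langle\kappa\rangle_i=m_i^R+O(\sqrt\eta)$, and $\langle E\zeta\rangle_i=O(\rho)$ by the bound on $Z_1$. Thus (11) becomes

$$LX_i=\langle E\zeta\rangle_i+w\Big[(1-wm_i^R)F_i+\frac{c_Rf(X_i)+g(X_i)}k+wH_i+O(\rho)\Big]. \tag{14}$$

### C. Population Dynamics

The first term of (14) has no factor $w$, so we remove it exactly. Put

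$$\chi_i=\frac N{|V_i|}1_{V_i},\qquad e_i=(I-QPQ)^{-1}QE\chi_i,\qquad \tilde X_i=X_i+\langle e_i,\zeta\rangle.$$

Here $\|QPQ\|=O(\sqrt\eta)$, while $\|E\chi_i\|$, $\|EX\|$ and $\|e_i\|$ are $O(\sqrt{w\eta})$. Consequently $\tilde X-X$ is both $O(\eta)$ and $O(\rho)$. By the definition of $e_i$,

$$L\langle e_i,\zeta\rangle=-\langle E\zeta\rangle_i+\langle e_i,EX\rangle+w\langle e_i,\beta\rangle.$$

By (2), $\beta$ is within $O(\sqrt\eta)$ in norm of a simple function. Since $Qe_i=e_i$, the bound on $Z_1$ gives $\langle e_i,\beta\rangle=O(\rho)$. Adding this identity to (14), we obtain $L\tilde X=w[F^R(\tilde X)+O(\rho)]$, with

$$G_i=g(X_i)/k+wH_i(X)+w^{-1}\langle e_i,EX\rangle.$$

Define $Y$ from $\tilde X$ by removing the martingale and the integral of the part of the error bounded by $Cw\sqrt\eta\,e^{-t}$. This changes the path by $O(\eta^{3/2})$ and proves (4).

For independent seeds, $X(0)=s+o(1)$. Also $\langle e_i,\zeta\rangle$ starts at $o(1)$, so it stays $O(\eta^{3/2})$ by the first row of the table. Shifting $Y$ by $o(1)$ proves item 1.

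If $\ell=1$, the cross edges form a matching. Summing over them gives $\langle E\chi_i,EX\rangle=-\frac2k\langle\chi_i,EX\rangle$. Since $\|e_i-QE\chi_i\|=O(\sqrt w\,\eta)$,

$$\langle e_i,EX\rangle=-\frac{2w}k(\Lambda X)_i+O(w^2+w\eta^{3/2}).$$

This proves item 2. ∎

## Appendix C: Proof of Theorem 3

Here and in Appendix D, we use Kamke's comparison principle [17]. Suppose that a smooth field $\mathcal F$ is *cooperative* on a box, meaning that $\partial\mathcal F_i/\partial x_j\ge0$ for $i\ne j$. If two Lipschitz paths in the box satisfy $\dot Y\le\mathcal F(Y)$, $\dot Y'\ge\mathcal F(Y')$ and $Y(0)\le Y'(0)$, then $Y\le Y'$ at all later times. In particular, an orbit that starts where $\mathcal F\ge0$ is nondecreasing.

We use independent random seeds. Averaging then supplies a deterministic seed set.

### A. The Size of the Gap

Since $(a,b)\ne(0,0)$, there are $s_1,s_2\in(0,1)$ with $f(s_1)+f(s_2)\ne0$ and $m(s_1)\ne m(s_2)$. Use two equal communities with these seed densities and coupling $\mu\in\{1,2\}$. By (3), the average of the two coordinates of $(F^{\rm DB}-F^{\rm BD})(s)$ is

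$$\frac{f(s_1)+f(s_2)}{2k}-\frac w4[m(s_1)-m(s_2)]\,[f(s_1)-f(s_2)+2\mu(s_2-s_1)].$$

The coefficient of $1/k$ is nonzero, and that of $w$ changes with $\mu$. For one of the two choices, the expression therefore has modulus at least $c\eta$. Theorem 2 and Gronwall's inequality give a gap of at least $c\eta\tau-C\eta\tau^2-C\eta^{3/2}$ at time $\tau\le1$. A small constant $\tau$ proves (a).

### B. Separation of the Tipping Points

We may assume that $\delta<x^*<1-\delta$ and prove (b) with $3\delta$ in place of $\delta$. Take weights $1-\delta$ and $\delta$, write $X=(x,z)$, and choose the couplings so that

$$F=F^\mu=\big(f(x)+\mu\delta(z-x),\ f(z)+\mu(1-\delta)(x-z)\big).$$

Fix $s_2\in(x^*,1)$ and put $\lambda=f'(x^*)>0$. The field $F^0$ has the bounded orbit $(x^*,z_0(\tau))$, where $z_0$ increases from $s_2$ to $1$.

Consider the map $Y\mapsto(\dot Y-\mathcal F(Y),\,z(0)-s_2)$ on paths that are bounded on $[0,\infty)$ together with their derivatives. At this orbit and $\mathcal F=F^0$, its derivative is

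$$(p,q)\mapsto(\dot p-\lambda p,\ \dot q-f'(z_0)q,\ q(0)).$$

This is invertible, since $\lambda>0$ and $f'(z_0)\to f'(1)<0$. By the implicit function theorem, every polynomial field $\mathcal F$ of bounded degree near $F^0$ has a unique nearby bounded orbit with $z(0)=s_2$. The orbit depends smoothly on $\mathcal F$.

Call its initial $x$-coordinate $s(\mathcal F)$. Multiplying $\mathcal F$ by a scalar polynomial near $1$ only reparametrizes the orbit, so it leaves $s(\mathcal F)$ unchanged.

Let $s(\mu,\omega)$ be the value of $s$ for the field

$$\big(F_1^\mu,\ [1-\omega(m(z)-m(x))]F_2^\mu\big).$$

At $\mu=0$ the orbit is $(x^*,z_\omega)$, where $\dot z_\omega=[1-\omega a(z_\omega-x^*)^2]f(z_\omega)$. Differentiating the first equation in $\mu$ gives

$$s(0,\omega)=x^*,\qquad \partial_\mu s(0,\omega)=-\delta\int_0^\infty e^{-\lambda\tau}(z_\omega-x^*)\,d\tau<0.$$

At $\omega=0$ we have $\partial_\omega z_\omega=-f(z_0)\int_0^\tau a(z_0-x^*)^2<0$ for $\tau>0$. Hence $\partial_\omega\partial_\mu s(0,0)>0$. For every sufficiently small $\mu>0$, it follows that

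$$I_1:=-\mu\,\partial_\mu s(\mu,0)>0,\qquad I_2:=\partial_\omega s(\mu,0)>0.$$

For $R\in\{\rm DB,IM\}$, equation (3) gives, up to a scalar polynomial multiple of $F^\mu$,

$$F^R-F^{\rm BD}=\frac{c_R}kF^0-w\big(0,\ [m(z)-m(x)]F^\mu_2\big).$$

Since $F^\mu+\epsilon F^0=(1+\epsilon)F^{\mu/(1+\epsilon)}$, we conclude that

$$s(F^R)-s(F^{\rm BD})=\frac{c_R}kI_1+wI_2+O(\eta^2)\ge c\eta. \tag{15}$$

### C. Opposite Outcomes

Choose $\varrho>0$ such that $J=[x^*-\varrho,x^*+\varrho]$ lies in $(\delta,1-\delta)$ and $f'\ge3\lambda/4$ on $J$. Fix $\mu$ small, and then take $\eta$ small. Every polynomial field $\mathcal F$ of bounded degree within $O(\eta)$ of $F^\mu$ then has the following properties on the invariant box $[-1,2]^2$:

- It is cooperative, and its distinguished bounded orbit has $x\in J$.
- $\partial\mathcal F_1/\partial x\ge\lambda/2$ for $x\in J$.
- $\mathcal F_1\ge c'>0$ for $x\in[x^*+\varrho,1-\delta]$, and $\mathcal F_1\le-c'$ for $x\in[\delta,x^*-\varrho]$.

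Seed the first community with density $s_1=s(F^{\rm BD})+c\eta/2$. By (4), the BD path dominates the orbit of $F^{\rm BD}-C\eta^{3/2}(1,1)$ from $(s_1,s_2)$.

In the $x$-coordinate, this orbit starts at least $c\eta/4$ above the distinguished orbit of the same field. By cooperativity, the difference grows at least like $e^{\lambda\tau/2}$ until $x=x^*+\varrho$. This takes time $O(\log(1/\eta))$. After a further bounded time, $x$ reaches $1-\delta$ and never falls below it.

By (15), the same argument applies in the opposite direction to $F^R+C\eta^{3/2}(1,1)$ for DB and IM. The first community has weight $1-\delta$, so (b) follows. ∎

## Appendix D: Proof of Theorem 4

Here $x^*<1/2$, so $\int_0^1f=a(1-2x^*)/12>0$. We may take $\delta$ small and prove the statement with $2\delta$ in place of $\delta$.

The network has six parts. A *source* and a *sink* hold a *sensor* close to a bifurcation, whose side is decided by the rule. A *gate* and a *relay* pass the decision to a long *chain*, which contains almost all users.

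### A. Construction

*Chain.* For small $\beta_0>0$, we have $f(1-\delta)>2\beta_0$ and $\int_x^{1-\delta}(f-2\beta_0)>0$ for all $x\in[-1,1-\delta)$. Thus the solution of

$$\varphi''+f(\varphi)=2\beta_0,\qquad\varphi(0)=1-\delta,\qquad\varphi'(0)=0$$

is even and decreases to $-1$ at a finite distance from $0$. Extend it by $-1$. Fix $K$ so large that, wherever $\varphi(z)\ge-1/2$,

$$K[\varphi(z-K^{-1/2})-2\varphi(z)+\varphi(z+K^{-1/2})]+f(\varphi(z))>\beta_0. \tag{16}$$

*Sensor.* Choose $\hat x<1/2$ close to $x^*$, with $\hat x-x^*$ of the same sign as $c_R-c_{R'}$. Then $\mu_0=\hat xf'(\hat x)-f(\hat x)$ and $\mu'=f(\hat x)+(1-\hat x)f'(\hat x)$ are positive, and

$$f(x)+\mu_0(1-x)-\mu'x=a(x-\hat x)^2(x^+-x),\qquad x^+=1+x^*-2\hat x>\tfrac12. \tag{17}$$

Fix a closed interval $I\subset(0,1/2)\setminus\{x^*\}$ with $\hat x$ in its interior.

*Gate.* Put $\mu_c=a(x^*)^2/4$ and $\vartheta=(1-x^*)/(2-x^*)$. Then

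$$\begin{aligned}&f(x)+(\mu_c-\gamma\vartheta)(1-x)+\gamma(s-x)\\&\qquad=a(1-x)(x-x^*/2)^2+\gamma\big[s-\tfrac12-(1-\vartheta)(x-x^*/2)\big].\end{aligned} \tag{18}$$

Fix $\gamma\in(0,\mu_c)$ so small that (18) is positive for $s\ge(x^++1/2)/2$ and $x\in[-1,1-\delta/3]$. This is possible because the bracket is positive near $x^*/2$, and the first term is bounded away from zero elsewhere.

*Network.* For small $\varepsilon$, take $r=\lceil\varepsilon^{-5}\rceil$ communities with weights proportional to

$$1,\ 1,\ \varepsilon,\ \varepsilon^2,\ \varepsilon^3,\ \varepsilon^4,\dots,\varepsilon^4.$$

The first five have total weight $O(\varepsilon)$. Specify the couplings by

$$\begin{aligned}
F_1&=f(x_1)+\cdots,\qquad F_2=f(x_2)+\cdots,\\
F_3&=f(x_3)+\mu(x_1-x_3)+\mu'(x_2-x_3)+\cdots,\\
F_4&=f(x_4)+(\mu_c-\gamma\vartheta)(x_1-x_4)+\gamma(x_3-x_4)+\cdots,\\
F_5&=f(x_5)+2\mu_c(x_4-x_5)+\cdots,\\
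F_j&=f(x_j)+K(x_{j-1}-2x_j+x_{j+1}),\qquad 6\le j\le r,
\end{aligned}$$

where $x_{r+1}=x_r$. The dots are the reverse couplings required by $\nu_i\mu_{ij}=\nu_j\mu_{ji}$, all of size $O(\varepsilon)$. We will choose $\mu$ near $\mu_0$.

For $p\in[0,2]$, define the cooperative field

$$\mathcal F_i^{p,\omega}=(1-2/k)(\Lambda x)_i+(1+p/k)f(x_i)+g(x_i)/k-\omega.$$

We always take $1/k\le\varepsilon$ and $|\omega|\le\varepsilon$.

### B. Tuning the Sensor

Freeze $x_3\in I$. For small $\varrho>0$, chosen before $\varepsilon$, consider the box

$$\mathcal B:\quad |x_1-1|\le\varrho,\quad|x_2|\le\varrho,\quad-\varrho\le x_4\le x^*/2,\quad-\varrho\le x_j\le x^*/3\ \ (j\ge5).$$

First ignore the terms of order $\varepsilon$. The field points strictly inward on every face. For the upper face of $x_4$, this follows from (18) and $x_3<1/2$. For that of $x_5$, it follows from $f(x^*/3)+\mu_cx^*/3<0$. For the other faces, it follows from the sign of $f$.

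Moreover, $f'<0$ near $1$ and on $[-\varrho,x^*/3]$, and $\partial F_4/\partial x_4\le-\gamma(1-\vartheta)$ on $\mathcal B$. Let the vector $v$ have entries $1$ at indices $1,2$ and a sufficiently large constant elsewhere. The Jacobian of the frozen system then maps $v$ to a vector at most $-cv$.

These bounds are uniform in $r$, so they persist for $\mathcal F^{p,\omega}$ when $\varepsilon$ is small. The frozen flow therefore contracts $\mathcal B$ in the $v$-weighted maximum norm. It has a unique equilibrium $Z(x_3)$ in $\mathcal B$, smooth in all parameters, and its inverse Jacobian is bounded independently of $\varepsilon$.

Put $\psi(x_3)=\mathcal F_3^{p,\omega}(x_3,Z(x_3))$. The first two equations give $Z_1=1+O(\varepsilon)$ and $Z_2=O(\varepsilon)$. Implicit differentiation gives $\partial_pZ=O(1/k)$ and $\partial_\omega Z=O(1)$. Since $f(Z_1)$ and $f(Z_2)$ are $O(\varepsilon)$, differentiating the first two equations improves this to $\partial_pZ_1,\partial_pZ_2=O(\varepsilon/k)$. Hence

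$$\psi=a(x_3-\hat x)^2(x^+-x_3)+(\mu-\mu_0)(1-x_3)+O(\varepsilon),$$

$$k\,\partial_p\psi=f(x_3)+O(\varepsilon),\qquad\partial_\omega\psi=O(1).$$

By the intermediate value theorem, choose $\mu=\mu_0+O(\varepsilon)$ so that $\min_I\psi=0$ at $p=(c_R+c_{R'})/2$ and $\omega=0$. On $I$, the function $f$ is bounded away from zero and has the sign of $c_R-c_{R'}$. There is thus a constant $c_1>0$ such that

$$\min_I\psi>0\ \text{ for }\mathcal F^-:=\mathcal F^{c_R,\,c_1/k},\qquad\min_I\psi<0\ \text{ for }\mathcal F^+:=\mathcal F^{c_{R'},\,-c_1/k}. \tag{19}$$

With $\varepsilon$ fixed, take $k$ large and $wk$ small. Item 2 of Theorem 2 then gives $\dot Y\ge\mathcal F^-(Y)$ under $R$, and $\dot Y\le\mathcal F^+(Y)$ under $R'$.

Let $S$ consist of three quarters of community 1, up to rounding.

### C. Blocking under $R'$

By (19), there is a point $\bar x=(\bar x_3,Z(\bar x_3))$ with $\mathcal F^+(\bar x)\le0$.

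All its coordinates are positive, because $\mathcal F^+$ would be positive at a nonpositive minimal coordinate. The inequalities $\mathcal F_i^+(\bar x)\le0$ then imply $\mu_{ij}\bar x_j\le C\bar x_i$. Since $\bar x_1\ge1-\varrho$, connectivity bounds all coordinates below by a constant independent of $k$ and $w$.

For small $c$ and large $k$, every permitted seed set therefore has $Y(0)\le\bar x$. By comparison, $Y\le\bar x$ on $[0,T]$.

On $[0,x^*/3]$ we have $(1+p/k)f(x)+g(x)/k\le-c'x$. Summing the equations $\mathcal F_j^+(\bar x)=0$ along the chain gives

$$c'\sum_{j\ge6}\bar x_j\le K+rc_1/k.$$

Thus $x_{R'}=O(\varepsilon)$ on $[0,T]$, with probability $1-o(1)$.

### D. Spreading under $R$

Every permitted seed set has $Y(0)\ge(2/3,-\varrho,\dots,-\varrho)$, and $\mathcal F^-$ is positive at this point. The orbit of $\mathcal F^-$ from it increases to an equilibrium $x^\infty\le(1,\dots,1)$.

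The second coordinate cannot cross $\varrho$, so $x_1^\infty=1-O(\varepsilon)$ and $x_2^\infty=O(\varepsilon)$. By (17), either $x_3^\infty\in I$ or $x_3^\infty=x^++O(\varepsilon)$.

In the first case, $x_3\le\max I$ along the whole orbit, so the other coordinates never cross the upper faces of $\mathcal B$. Their limit is then $Z(x_3^\infty)$, which forces $\psi(x_3^\infty)=0$ and contradicts (19).

The second case therefore holds, and (18) gives $x_4^\infty>1-\delta/3$. For $x_5\le1$,

$$f(x_5)+2\mu_c(x_4-x_5)\ge\mu_c[(1-x_5)-2(1-x_4)].$$

It follows that $x_5^\infty>1-\delta$.

Finally, compare $x_j^\infty$ with $\varphi((j-z)/\sqrt K)$ for $5\le j\le r$, as $z$ increases from $-\infty$ to $r$. The profile starts strictly below $x^\infty$. It cannot touch at $j=5$, since $\varphi\le1-\delta$.

A first contact at $j\ge6$ would give $F_j(x^\infty)>\beta_0$ by (16). This includes $j=r$, because the profile is nonincreasing to the right of $z$. But $F_j(x^\infty)=O(1/k)$, so there is no contact. Taking $z=j$ shows that $x_j^\infty>1-\delta$ along the whole chain.

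The orbit exceeds $1-\delta$ on the chain after a finite time $T_0$. This time does not depend on $w$, $N$ or $T$, because $\mathcal F^-$ does not. By comparison, $x_R\ge1-2\delta$ on $[T_0,T]$ with probability $1-o(1)$. Taking $N$ large completes the proof. ∎
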